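\documentclass{article}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Long memory and jumps of the traded volume\\ in optimal market making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether the long-run volume traded by an optimal market maker depends continuously on a per-trade fee, in Jusselin's model with nonlinear Hawkes order flows. We assume a smooth completely monotone kernel $K$, a smooth bounded increasing link satisfying a stability bound, no discounting and no running inventory penalty. The answer is governed by $B(T)=\int_0^\infty\min(t,T)K(t)\dd t$. If $\liminf B(T)/\log T=0$, the volume is always continuous. Otherwise it jumps in every large enough market whose static profit has exactly two maximizers, both nondegenerate, at some positive fee. This can happen with arbitrarily weak self-excitation. For a tail $t^{-1-\alpha}$, a jump is thus possible exactly when $\alpha\le1$. It never occurs for finite sums of exponentials. The proofs identify the optimal order flow with a one-dimensional gas and the jump with a first-order phase transition.
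\end{abstract}

\noindent\textbf{Keywords:} Hawkes processes, market making, long memory, transaction fees, Gibbs measures, phase transitions.

\section{Introduction}

Exchanges and regulators act on liquidity through the fees they charge on trades. A market maker who pays a higher fee widens his quotes and trades less. One would like to know that a small change in the fee has only a small effect. This is not obvious when order flow is persistent. A trade then brings further trades, so a tight quote is partly an investment in future activity. Moreover this investment pays off slowly, since estimated excitation kernels decay like powers with exponents between $1$ and $2$, see \cite{bacry,hardiman}. In this paper we determine for which kernels an arbitrarily small rise in the fee can cause a drop of fixed size in the long-run volume.\\

Optimal quotes for Poisson flows are studied in \cite{as,glft}, and for Hawkes flows with exponential kernels in \cite{cjr}. Jusselin \cite{jusselin} treats a nonlinear link and a completely monotone kernel. He characterizes an optimal control on a finite horizon and approximates it by replacing the kernel with a sum of exponentials. Such approximations are extended and quantified in \cite{acero,bielecki,khabou}. Liquidity crises in Hawkes-type models without an optimizing agent are studied in \cite{fosset}. To our knowledge, the effect of memory on the regularity of the long-run optimum has not been considered.\\

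We use the model of \cite{jusselin}, with a fee and a parameter $n\ge1$ for the size of the market. Let $N^a$ and $N^b$ count the buy and sell market orders. The market maker chooses predictable nonnegative spreads $\delta^a$ and $\delta^b$. In suitable price units, $N^j$ has intensity
\begin{equation}\label{eq:model}
n\,e^{-\delta^j_t}\,\Phi(\theta^j_t),\qquad \theta^j_t=\frac1n\int_{[0,t)}K(t-s)\,\dd N^j_s,\qquad j=a,b.
\end{equation}
The link function of \cite{jusselin} is thus $x\mapsto n\Phi(x/n)$. Each trade costs a fee $c\ge0$, and the market maker solves
\begin{equation}\label{eq:problem}
\sup_\delta\ \E^\delta\Big[\int_0^T(\delta^a_t-c)\,\dd N^a_t+\int_0^T(\delta^b_t-c)\,\dd N^b_t\Big].
\end{equation}
We write $v_n(c)$ for the limit of the optimal $\E[N^a_T]/T$ as $T\to\infty$, and we set
$$
\bar K(t)=\int_t^\infty K(s)\,\dd s,\qquad B(T)=\int_0^T\bar K(t)\,\dd t=\int_0^\infty\min(t,T)K(t)\,\dd t .
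$$
The function $B$ measures the total influence of the past on the next $T$ units of time. We assume that $K$ is smooth and has unit mass, and that $\Phi$ is smooth, bounded and increasing with slope at most one. We prove the following results.
\begin{itemize}
\item[1.] The optimal order flow is an explicit Gibbs measure, and $v_n$ is minus the derivative of its pressure.
\item[2.] If $\liminf B(T)/\log T=0$, then $v_n$ is continuous for every such $\Phi$ and every $n$.
\item[3.] If $\liminf B(T)/\log T>0$, then $v_n$ has a jump for all large $n$, provided that at some positive fee the static profit $x\log(\Phi(x)/x)-cx$ has exactly two maximizers, both nondegenerate. We identify the limiting location and size of the jump.
\end{itemize}
Points 2 and 3 are unchanged by a quadratic terminal inventory penalty, or by a running one that vanishes as the horizon grows. We do not treat a fixed positive running penalty.\\

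The closest mathematical results come from statistical mechanics. One-dimensional systems whose interaction has a finite first moment have no phase transition \cite{ruelle}. The Ising chain with couplings $r^{-1-\alpha}$ has one for $\alpha<1$ \cite{dyson} and for $\alpha=1$ \cite{fs}, see also \cite{abcw}. Comparing the energy of a wall with $\log T$ is the idea of Landau and Thouless \cite{thouless}, and rigorous versions are given in \cite{ss}. Wang, Li, Chen and Yao \cite{wang} recently used the lattice analogue of our criterion to characterize order in general ferromagnetic Ising chains. For gases with power-law pair potentials, Johansson \cite{joh1,joh2} proved phase separation by rearranging configurations.

These results do not cover our measure. It has no spin-flip symmetry and no hard core, and its interaction involves arbitrarily many points and is not reversible in time. We borrow the multiscale contours of \cite{fs}, the idea of rearrangement from \cite{joh1,joh2}, and the forbidden-gap strategy used for instance in \cite{bc}. As in \cite{lmp}, we work close to a mean-field limit. The main new estimate is Lemma \ref{lem:sort}, which bounds from below the gain from sorting a history into its busy and quiet periods.\\

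Section \ref{sec:gibbs} solves Problem \eqref{eq:problem}. Section \ref{sec:main} states the two main theorems, and Section \ref{sec:examples} gives examples. The proofs are in Section \ref{sec:proofs}, apart from two lemmas proved in the appendices.

\section{The optimal order flow}\label{sec:gibbs}

The following assumption is in force throughout the paper.

\medskip
\noindent\textbf{Assumption (A).} \emph{The kernel $K$ is completely monotone, of class $C^2$ on $[0,\infty)$, and $\int_0^\infty K=1$. The function $\Phi:\mathbb R_+\to(0,\infty)$ is bounded and has a Lipschitz derivative, with $\Phi'>0$ and $L:=\sup\Phi'\le1$.}
\medskip

The unit mass is a normalization. The condition $L<1$ is the stability condition of \cite{bm}, under which each constant spread gives a unique stationary order flow.

\subsection{Finite horizon}

We identify the flow on one side with the finite set $\omega\subset[0,T]$ of its trade times, and write $\theta_t(\omega)=n^{-1}\sum_{s\in\omega,\,s<t}K(t-s)$. Let $\m$ be the measure that equals $\dd t_1\cdots\dd t_m$ on the sets $\{t_1<\dots<t_m\}$ and gives mass one to the empty set. It factorizes over disjoint parts of the time axis. We define
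$$
W(\omega)=\prod_{t\in\omega}n\,e^{-1-c}\,\Phi(\theta_t(\omega)),\qquad Z_T(c)=\int W\,\dd\m,\qquad \dd\Q_{T,c}=\frac{W}{Z_T(c)}\,\dd\m .
$$
Because the spread enters \eqref{eq:model} exponentially, the expected revenue is a relative entropy up to a sign and a constant. This mechanism is behind the linearization in \cite{glft} and the solvable control problems of \cite{todorov}. What needs checking here is that the constraint $\delta\ge0$ is respected.

\begin{proposition}\label{prop:gibbs}
The value of Problem \eqref{eq:problem} is $2\log Z_T(c)$. It is attained by spreads with values in $[1+c-L,\,1+c]$. Under any optimal control, $N^a$ and $N^b$ are independent with law $\Q_{T,c}$.
\end{proposition}

\subsection{Long run}

If fluctuations are ignored, keeping one side at the trading rate $nx$ requires the spread $\log(\Phi(x)/x)$. This leads to the static profit and its maximum,
$$
f_c(x)=x\log\frac{\Phi(x)}x-cx,\qquad p(c)=\max_{x>0}f_c(x)>0 .
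$$

\begin{proposition}\label{prop:limit}
The limit $\Lambda_n(c)=\lim_{T\to\infty}T^{-1}\log Z_T(c)$ exists, and is convex and Lipschitz in $c\ge0$. For a constant $C_0$ depending only on $K$ and $\Phi$,
\begin{equation}\label{eq:surface}
T\Lambda_n(c)-C_0\,nB(T)\le\log Z_T(c)\le T\Lambda_n(c)
\end{equation}
and
\begin{equation}\label{eq:fluid}
|\Lambda_n(c)-n\,p(c)|\le C_0\sqrt n .
\end{equation}
\end{proposition}

The optimal volume per side and per unit of time is $v_{n,T}(c)=-T^{-1}\partial_c\log Z_T(c)$. By convexity it converges to
$$v_n(c)=-\Lambda_n'(c)$$
at every $c>0$ where this derivative exists. The function $v_n$ is nonincreasing, and its one-sided limits $v_n(c\pm)$ are minus the one-sided derivatives of $\Lambda_n$. Comparing derivatives with difference quotients and using \eqref{eq:surface}, we get for $0<h<c$
\begin{equation}\label{eq:window}
v_{n,T}(c-h)\ge v_n(c-)-\frac{C_0nB(T)}{hT},\qquad v_{n,T}(c+h)\le v_n(c+)+\frac{C_0nB(T)}{hT}.
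\end{equation}

\section{When the volume jumps}\label{sec:main}

\subsection{Short memory}

Suppose that a busy and a quiet regime are both optimal at the same fee. A history of length $T$ can switch from one to the other at about $T$ distinguishable times, and switching reduces its weight by a factor of at most $e^{CB(T)}$. These histories would have too much total weight unless $B(T)$ is at least of order $\log T$. Section \ref{proof:short} turns this into a proof.

\begin{theorem}\label{th:short}
Assume (A) and $\liminf_{T\to\infty}B(T)/\log T=0$. Then for every $n$ the volume $v_n$ is defined and continuous on $(0,\infty)$.
\end{theorem}

\subsection{Long memory}

To obtain a jump we need two competing levels of activity.

\medskip
\noindent\textbf{Assumption (B).} \emph{For some $c_0>0$ the function $f_{c_0}$ has exactly two maximizers $x_-<x_+$. For some $\kappa>0$ we have $f_{c_0}(x)\le p(c_0)-\kappa(x-x_\pm)^2$ near $x_\pm$.}
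\medskip

Under (B), estimate \eqref{eq:fluid} shows that for any kernel $v_n/n$ becomes steep near $c_0$ as $n\to\infty$. The issue is whether it is discontinuous at a fixed $n$. An intermediate volume would require busy and quiet periods to alternate. We cut such a history apart, and put the busy periods together and the quiet periods together. With long memory, the resulting gain in weight beats the number of possible patterns of cuts. Intermediate volumes are therefore never optimal. The proof is in Section \ref{proof:long}.

\begin{theorem}\label{th:long}
Assume (A), (B) and $\liminf_{T\to\infty}B(T)/\log T>0$. Then for every large enough $n$ there is a fee $c_n>0$ at which $v_n$ jumps. Moreover, as $n\to\infty$,
$$
c_n\to c_0,\qquad \frac{v_n(c_n-)}n\to x_+,\qquad\frac{v_n(c_n+)}n\to x_- .
$$
\end{theorem}

The long-run average spread per trade is $c+\Lambda_n(c)/v_n(c)$, so it jumps upwards at $c_n$. On a finite horizon, \eqref{eq:window} shows that any fixed fraction, smaller than one, of the drop in volume occurs within a range of fees of width $O(B(T)/T)$. The proof does not give a realistic estimate of how large $n$ must be.

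\subsection{Inventory penalties}

Let $\mathcal I_t=N^b_t-N^a_t$ be the inventory.

\begin{proposition}\label{prop:inventory}
Subtract $\Gamma\,\mathcal I_T^2+\gamma_T\int_0^T\mathcal I_t^2\,\dd t$ from the payoff in \eqref{eq:problem}, where $\Gamma\ge0$ is fixed and $0\le\gamma_T\to0$. Then the value is $2T\Lambda_n(c)+o(T)$. If $v_n(c)$ is defined, any controls that are optimal up to $o(T)$ satisfy $\E[N^a_T+N^b_T]/(2T)\to v_n(c)$.
\end{proposition}

Both theorems therefore apply to this penalized problem.

\section{Examples}\label{sec:examples}

\subsection{Links with two levels of activity}

Fix $c_0>0$ and let $\Psi(x)=xe^{c_0+1/x}$, so that $f_{c_0}(x)=1+x\log(\Phi(x)/\Psi(x))$. We have $\Psi''>0$ and $\Psi'(1)=0$. Choose $1<x_-<x_+$ with $\Psi'(x_+)\le1$. The tangent lines to $\Psi$ at $x_\pm$ have positive slopes and positive intercepts. Let $\Phi$ be their maximum, with the corner rounded so as to stay below $\Psi$, and made concave, increasing and bounded beyond $x_++1$. Then (A) and (B) hold with $L=\Psi'(x_+)$.

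For instance, $c_0=0.1$, $x_-=1.1$ and $x_+=2$ give $L\approx0.91$ and a limiting drop in volume of $45\%$. Taking $x_+$ close to $1$ makes $L$ as small as we wish, at the price of a smaller jump. Together with the two theorems, this gives an exact criterion.

\begin{corollary}
Let $K$ be as in (A). There exist $\Phi$ as in (A) and $n$ such that $v_n$ has a jump if and only if
$$\liminf_{T\to\infty}\frac{B(T)}{\log T}>0.$$
In that case $L$ can be taken arbitrarily small.
\end{corollary}

\subsection{Power laws and sums of exponentials}

If $K(t)$ is of order $t^{-1-\alpha}$ at infinity, then $B(T)$ is of order $T^{1-\alpha}$, $\log T$ or $1$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. A jump is thus possible exactly when $\alpha\le1$. The power-law kernel in the numerical section of \cite{jusselin} has $\alpha=0.1$.

Take $K$, $\Phi$ and $n$ as in Theorem \ref{th:long}, and let $\tilde K$ be any finite positive combination of decreasing exponentials with unit mass. Its volume $\tilde v_n$ is continuous by Theorem \ref{th:short}, so
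$$
\sup_c|\tilde v_n(c)-v_n(c)|\ge\tfrac12\big(v_n(c_n-)-v_n(c_n+)\big),
$$
however many exponentials are used. The approximation of \cite{jusselin}, which concerns a fixed horizon, therefore cannot reproduce volumes uniformly in the horizon and the fee.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:gibbs}}

Let $\mathbb P_0$ be a reference measure under which $N^a$ and $N^b$ are independent unit Poisson processes. Write $\ell^j\le n\|\Phi\|_\infty$ for the intensity \eqref{eq:model}. The density of $\mathbb P^\delta$ is $\prod_j\exp(\int\log\ell^j\,\dd N^j-\int(\ell^j-1)\dd t)$. Let $\mathbb P^*$ have density $\prod_je^TW(N^j)/Z_T$. Then
$$
\log\frac{\dd\mathbb P^\delta}{\dd\mathbb P^*}=2\log Z_T-\sum_j\int_0^T(\delta^j_t-c)\,\dd N^j_t+\sum_j\Big(N^j_T-\int_0^T\ell^j_t\,\dd t\Big).
$$
All terms are $\mathbb P^\delta$-integrable, since $\delta e^{-\delta}\le1$. The payoff of $\delta$ is therefore $2\log Z_T$ minus the relative entropy of $\mathbb P^\delta$ with respect to $\mathbb P^*$. It remains to realize $\mathbb P^*$ with spreads in the stated range.

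For a continuous function $\xi\ge0$ on $[t,T]$, set
$$
Z(t,\xi)=\int_{\omega\subset(t,T]}\prod_{s\in\omega}ne^{-1-c}\Phi\big(\xi(s)+\theta_s(\omega)\big)\,\m(\dd\omega),\qquad I(t,\xi)=\log\frac{Z(t,\xi+K(\cdot-t)/n)}{Z(t,\xi)}.
$$
We have $0\le I\le n\|\Phi\|_\infty T$. Decomposing according to the first point gives
$$
Z(t,\xi)=1+\int_t^Tne^{-1-c}\Phi(\xi(s))\,e^{I(s,\xi)}Z(s,\xi)\,\dd s.
$$
So the probability measure with normalization $Z(t,\xi)$ has intensity $ne^{-1-c+I(s,\xi_s)}\Phi(\xi_s(s))$ at time $s$, where $\xi_s$ is $\xi$ plus the excitation left by the points before $s$. Thus $\Q_{T,c}$ corresponds to the spread $1+c-I$, and we must show that $I\le L$.

Let $M(t)=\sup\{I(s,\xi):s\ge t,\ \xi\ge0\}$. The derivative in $u$ of $\log Z(t,\xi+uK(\cdot-t)/n)$ is the expectation of $\sum_{s\in\omega}(\Phi'/\Phi)(\xi_s(s))K(s-t)/n$ under the corresponding measure. We compute it with the intensity above and integrate over $u\in[0,1]$:
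$$
I(t,\xi)\le L\int_t^TK(s-t)e^{M(s)-1}\dd s\le L+C\int_t^T(M(s)-1)_+\,\dd s .
$$
Here $C$ is finite because $K$ and $M$ are bounded. The last bound is nonincreasing in $t$, so it also bounds $M(t)$. Since $L\le1$, Gr\"onwall's lemma gives $(M-1)_+=0$, and then $M\le L$. \qed

\medskip
In particular $\Q_{T,c}$ has intensity at most $n\|\Phi\|_\infty$, so it can be realized by thinning a Poisson process of that rate. We refer to this as \emph{Poisson domination}.

\subsection{Proof of Proposition \ref{prop:limit}}

For a fee $c$, put $p=p(c)$, $\phi=\log\Phi-c$ and, for $x,\lambda,y\ge0$,
$$
F(x)=\int_0^x(1-p/u)_+\,\dd u,\qquad \cE(\lambda,y)=p-\lambda\phi(y)+\lambda\log\lambda+F(y)-F(\lambda).
$$
The function $F$ is nonnegative, convex and $1$-Lipschitz, with $F(0)=0$. We also write
$$\psi(u)=\min(u,u^2),\qquad\beta(\lambda,x)=F(\lambda)-F(x)-F'(x)(\lambda-x).$$
The next lemma is proved in Appendix \ref{app:static}.

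\begin{lemma}\label{lem:static}
For every $c\ge0$ we have $\cE\ge0$. If (B) holds and $c=c_0$, then for some constant $C$:
\begin{itemize}
\item[(i)] $\lambda\log(2+\lambda)+y\le C(1+\cE(\lambda,y))$;
\item[(ii)] $\psi(|\lambda-x|+|y-x|)\le C\cE(\lambda,y)$ if $x$ is a point of $\{x_-,x_+\}$ nearest to $y$;
\item[(iii)] for $x=x_\pm$, $x\phi'(x)=F'(x)$ and $C^{-1}\psi(|\lambda-x|)\le\beta(\lambda,x)\le C\psi(|\lambda-x|)$.
\end{itemize}
\end{lemma}

For $0\le s\le T$ let
$$R_s=\log W(\omega)-\log W(\omega\cap[0,s])-\log W(\omega\cap(s,T]),$$
which does not depend on $c$. As $\log\Phi$ is increasing and Lipschitz, $0\le R_s\le Cn^{-1}\sum K(t-u)$, where the sum is over the points $u\le s<t$ of $\omega$. By Poisson domination, under $\Q_{T,c}$,
\begin{equation}\label{eq:cut}
\E R_s\le C_0\,nB(\min(s,T-s)).
\end{equation}
Since $Z_sZ_{T-s}/Z_T=\E e^{-R_s}$, Jensen's inequality gives
$$0\le\log Z_T-\log Z_s-\log Z_{T-s}\le C_0\,nB(\min(s,T-s)).$$
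Also $0\le\log Z_T\le n\|\Phi\|_\infty T$. Superadditivity gives the limit and the upper bound in \eqref{eq:surface}. The lower bound follows from $\log Z_{mT}\le m(\log Z_T+C_0nB(T))$. Each $T^{-1}\log Z_T$ is convex in $c$ with slope in $[-n\|\Phi\|_\infty,0]$, and so is the limit.

We turn to \eqref{eq:fluid}. If a flow has intensity $n\lambda_t$ with $\lambda_t\le\|\Phi\|_\infty$, the martingale isometry gives $\E|\theta_t-(K*\lambda)_t|\le C/\sqrt n$. For the optimal flow, $\cE\ge0$ yields
$$
\log Z_T=n\,\E\int_0^T\lambda_t\big(\phi(\theta_t)-\log\lambda_t\big)\dd t\le n\,\E\int_0^T\big(p+F((K*\lambda)_t)-F(\lambda_t)\big)\dd t+C\sqrt n\,T .
$$
By Jensen's inequality, $\int_0^TF(K*\lambda)\le\int_0^TF(\lambda)$. This proves the upper bound.

For the lower bound, let $x\le\|\Phi\|_\infty$ maximize $f_c$. Jensen's inequality under the Poisson law of rate $nx$ gives $\log Z_T\ge nx\int_0^T(\E\phi(\theta_t)-\log x)\,\dd t$. Under this law $\E|\theta_t-x|\le x\bar K(t)+C/\sqrt n$, and we let $T\to\infty$. \qed

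\subsection{Proof of Theorem \ref{th:short}}\label{proof:short}

A differentiable convex function is $C^1$. So suppose that $v_n(c\mp)=\bar v\pm2\varepsilon$ for some $c>0$ and $\varepsilon>0$. In this proof constants may depend on everything except the large integer $T$. Write $\Lambda=\Lambda_n(c)$ and $S_j=N_j-\bar vj$ for integers $j$, where $N$ counts the points of $\omega$.

For an integer $s\ge1$, consider the sets of configurations on $[0,s]$
$$
U^+_s=\{S_j<S_s\text{ for }0\le j<s\},\qquad U^-_s=\{S_j<0\text{ for }0<j\le s\}.
$$
Let $q^\pm_s=e^{-\Lambda s}\int_{U^\pm_s}W\dd\m$, with $W$ taken at the fee $c$. If a configuration of $U^+_s$ is followed by one of $U^-_{s'}$, then $S$ has its unique maximum at $s$. For a given $s+s'$ these events are therefore disjoint. Since $R_s\ge0$, we get $\sum_{s+s'=m}q^+_sq^-_{s'}\le e^{-\Lambda m}Z_m\le1$. Hence
\begin{equation}\label{eq:ladder}
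\Big(\sum_{s=1}^Tq^+_s\Big)\Big(\sum_{s=1}^Tq^-_s\Big)\le2T .
\end{equation}

Take $h=C_0nB(T)/(\varepsilon T)$, which tends to $0$. By \eqref{eq:window}, $\E S_T\ge\varepsilon T$ under $\Q_{T,c-h}$. On the other hand,
$$S_T\le\sum_{s=1}^T|S_s-S_{s-1}|\,\mathbf 1_{U^+_s},$$
and the increments have bounded second moments by Poisson domination. The Cauchy--Schwarz inequality gives $\sum_s\Q_{T,c-h}(U^+_s)\ge\kappa T$ for some $\kappa>0$. By \eqref{eq:cut} and Markov's inequality, for $C$ large enough,
$$
\sum_{s=1}^T\Q_{T,c-h}\big(U^+_s,\ R_s\le CB(T),\ N_T\le CT\big)\ge\kappa T/2 .
$$
On the $s$-th event, the weight at the fee $c-h$ is at most $e^{C'B(T)}W(\omega\cap[0,s])W(\omega\cap(s,T])$. Moreover $Z_{T-s}(c)\le e^{\Lambda(T-s)}$ and $Z_T(c-h)\ge e^{\Lambda T-C'B(T)}$, by \eqref{eq:surface} and the Lipschitz property of $\Lambda_n$. The $s$-th term is thus at most $e^{2C'B(T)}q^+_s$. As $B(T)\ge B(1)>0$, we obtain $\sum_{s\le T}q^+_s\ge Te^{-C''B(T)}$.

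Under $\Q_{T,c+h}$ we have $\E S_T\le-\varepsilon T$, and
$$-S_T\le\sum_{s=0}^{T-1}|S_{s+1}-S_s|\,\mathbf 1\{S_j<S_s\text{ for }s<j\le T\}.$$
The same argument, applied to the part of $\omega$ in $(s,T]$, gives $\sum_{s\le T}q^-_s\ge Te^{-C''B(T)}$. Now \eqref{eq:ladder} implies $2C''B(T)\ge\log(T/2)$ for all large integers $T$. Since $B$ is increasing, this contradicts the assumption. \qed

\subsection{Proof of Theorem \ref{th:long}}\label{proof:long}

The proof has four steps.
\begin{enumerate}
\item Section \ref{sec:skeleton} attaches to each history a skeleton, which records its busy and quiet periods.
\item Section \ref{sec:sorting} estimates the gain from sorting these periods.
\item Section \ref{sec:counting} compares this gain with the number of skeletons.
\item Section \ref{sec:forbidden} excludes intermediate volumes.
\end{enumerate}
From now on $p$, $\phi$, $F$ and $\cE$ are taken at $c_0$. The positive constants $C$ and $\kappa$ depend only on $K$, $\Phi$ and $c_0$, and may change from line to line. We choose a small $\eta>0$, then a small $\tau\le\eta$, then a large $n$. The horizon is $T=H\tau$ with $H$ an integer, and $o(H)$ refers to $H\to\infty$ with all other parameters fixed.

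\subsubsection{The skeleton of a history}\label{sec:skeleton}

For $1\le i\le H$, cell $i$ is $((i-1)\tau,i\tau]$. Let $n\tau\lambda_i$ be the number of points of $\omega$ in it, and set
$$
k_r=\int_{(r-1)\tau}^{r\tau}K(t)\,\dd t,\qquad y_i=\sum_{j<i}k_{i-j}\lambda_j,\qquad \cE_i=\cE(\lambda_i,y_i).
$$
The sequence $(k_r)_{r\ge1}$ is decreasing and convex, with sum one.

The functions $K$ and $-K'$ are log-convex, so $|K'|\le CK$ and $K''\le C|K'|$. Hence
\begin{equation}\label{eq:regular}
|g'|\le Cg\quad\text{for }g=K\text{ and for }g=K-K(\cdot+u),\ u\ge0 .
\end{equation}
Such a function varies by a factor $1+O(\tau)$ on any interval of length $2\tau$. In particular, for $t$ in cell $i$,
\begin{equation}\label{eq:discrete}
|\theta_t-y_i|+|y_{i+1}-y_i|\le C\tau(y_i+\lambda_i).
\end{equation}

Call an interval $J\subset\{1,\dots,H\}$ \emph{heavy} if $\sum_J\cE_i>\eta|J|$. Let $D_0$ be the union of $\{1,H\}$ and all heavy intervals. The components of a set of cells are its maximal intervals, and its \emph{gaps} are the components of its complement. Let $D_1$ be the union of those components of $D_0$ that contain $1$ or $H$, or have at least $1/(\tau\sqrt\eta)$ cells. Put $s_i=+1$ if $y_i\ge(x_-+x_+)/2$, and $s_i=-1$ otherwise.

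We claim that $s$ is constant on each gap of $D_1$. Suppose that $s_i\ne s_{i+1}$. Take an interval $J$ of $\lceil\zeta/\tau\rceil$ cells containing $i$ and $i+1$, where $\zeta$ is a small constant. If $\sum_J\cE_j\le|J|$, then \eqref{eq:discrete} and Lemma \ref{lem:static}(i) show that $y$ oscillates on $J$ by at most $C\zeta\le(x_+-x_-)/4$. Lemma \ref{lem:static}(ii) then gives $\cE_j\ge\kappa$ on $J$. So in all cases $\sum_J\cE_j\ge\kappa/\tau$. For small $\eta$, an interval of $\lceil1/(\tau\sqrt\eta)\rceil$ cells containing $J$ is therefore heavy. Thus $i,i+1\in D_1$, which proves the claim.

We now erase isolated excursions, following \cite{fs}. Start from $D=D_1$, with the signs $\sigma_i=s_i$ outside $D$. Consider an interval $I$ whose endpoints lie in $D$. Its \emph{flanks} are the $\lceil|I|^{3/2}/\eta\rceil$ cells immediately on each side. If both flanks lie in $\{1,\dots,H\}\setminus D$ and carry the same sign, we remove $I$ from $D$ and give that sign to all cells of $I$. We repeat this, according to some fixed rule, until no interval can be erased. Finally we put $\sigma_i=0$ on $D$.

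The resulting $\sigma$ is the \emph{skeleton} of $\omega$. It is constant on each gap of $D$. The set $D$ contains $1$ and $H$, and is a union of components of $D_1$. We write $A_\pm=\{\sigma=\pm1\}$ and $A=A_+\cup A_-$. For $i\in A_\pm$ we set
$$x_i=x_\pm,\qquad d_i=|\lambda_i-x_i|+|y_i-x_i|.$$
We will use the elementary inequality
\begin{equation}\label{eq:young}
u\le\rho+\psi(u)/\rho,\qquad u\ge0,\quad0<\rho\le1 .
\end{equation}

\begin{lemma}\label{lem:gaps}~
\begin{itemize}
\item[(i)] $\sum_D\cE_i\ge\eta(|D|-2)/2$.
\item[(ii)] If $w\ge0$ is monotone on a gap $G$ of $D$, then
$$\sum_Gw_i\psi(d_i)\le C\eta\sum_Gw_i\quad\text{and}\quad\sum_Gw_id_i\le C\sqrt\eta\sum_Gw_i .$$
\end{itemize}
\end{lemma}

\begin{proof}
The set $D\setminus\{1,H\}$ is covered by heavy intervals contained in $D$. A minimal subcover contains each cell at most twice, which gives (i).

For (ii), it suffices by \eqref{eq:young} to prove the first bound. By linearity we may take for $w$ the indicator of an initial or final segment $J$ of $G$. The two cases are symmetric, so let $J$ be initial. Its first cell is adjacent to a component of $D_0$, so it is not in $D_0$. Hence $J$ is not heavy.

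Consider the erased intervals $I$ that meet $J$ and satisfy $2^l\le|I|<2^{l+1}$. Their left flanks lie in $J$. Their left endpoints are more than $2^{3l/2}/\eta$ apart. Indeed, if $I$ is erased before $I'$, the endpoints of $I'$ are still in $D$ afterwards, so they lie outside $I$ and its flanks. There are therefore at most $\eta2^{-3l/2}|J|$ such intervals. Summing over $l$, at most $7\eta|J|$ cells of $J$ belong to an erased interval.

On those cells $\psi(d_i)\le C(1+\cE_i)$. On the others $\sigma_i=s_i$, so $\psi(d_i)\le C\cE_i$ by Lemma \ref{lem:static}(ii). Summing over $J$ concludes the proof.
\end{proof}

\subsubsection{Sorting}\label{sec:sorting}

Let $\omega^\pm\subset[0,\tau|A_\pm|]$ be obtained from $\omega$ by deleting all cells outside $A_\pm$ and closing up the holes. Define
$$
X=\frac1{n\tau}\Big[\sum_{t\in\omega}\phi(\theta_t(\omega))-\sum_\pm\sum_{t\in\omega^\pm}\phi(\theta_t(\omega^\pm))\Big]-\sum_D\lambda_i\log\lambda_i,\qquad
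\Pi=\sum_{j<i}k_{i-j}\mathbf 1_{\{\sigma_i\sigma_j=-1\}} .
$$
By Poisson domination and the law of large numbers, there is $C_1$, independent of $H$, such that the event $\mathcal G=\{\sum_i\lambda_i^2\le C_1H\}$ has $\Q_{T,c}$-probability tending to one.

\begin{lemma}\label{lem:sort}
If $\eta$ and then $\tau$ are small enough, we have uniformly on $\mathcal G$
$$X\le p|D|-\frac12\sum_D\cE_i-\kappa\Pi+o(H).$$
\end{lemma}

\begin{proof}
Write $X=\sum_iX_i$, where $X_i$ collects the terms coming from the points originally in cell $i$.

\medskip\noindent\emph{Cells of $D$.} The function $\phi$ is bounded and Lipschitz. By \eqref{eq:discrete},
$$X_i\le\lambda_i\phi(y_i)-\lambda_i\log\lambda_i+C\lambda_i\min\big(1,\tau(y_i+\lambda_i)\big).$$
We treat the cases $\lambda_i\le\tau^{-1/2}$ and $\lambda_i>\tau^{-1/2}$ separately and use Lemma \ref{lem:static}(i). This gives
\begin{equation}\label{eq:XD}
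X_i\le p+F(y_i)-F(\lambda_i)-\cE_i+\frac{C(1+\cE_i)}{|\log\tau|},\qquad i\in D .
\end{equation}

\medskip\noindent\emph{The sorted kernel.} Let $i\in A$ and $j<i$. If $\sigma_j=\sigma_i$, put $\tilde k_{ij}=k_r$, where $r$ is the distance between the two cells after sorting. Otherwise put $\tilde k_{ij}=0$. The positive and negative parts of $M_{ij}=k_{i-j}-\tilde k_{ij}$ are
$$
M^+_{ij}=k_{i-j}\mathbf 1_{\{\sigma_j\ne\sigma_i\}},\qquad M^-_{ij}=(\tilde k_{ij}-k_{i-j})\mathbf 1_{\{\sigma_j=\sigma_i\}} .
$$
Sums involving $M$ run over $i\in A$ and $j<i$. If $i$ and $j$ are in the same gap, then $M_{ij}=0$. If $j$ precedes a gap, then $|M_{ij}|$ is nonincreasing as $i$ runs through that gap, because $k$ is decreasing and convex.

The matrices $(k_{i-j})_{1\le j<i\le H}$ and $(\tilde k_{ij})_{i,j\in A}$ have row and column sums of the form $1-\bar K(r\tau)$. In each of these four families, each $r\in\{0,\dots,H-1\}$ occurs at most twice. The deficits $\bar K(r\tau)$ therefore form vectors of Euclidean norm $o(\sqrt H)$. Both matrices are contractions for this norm. So on $\mathcal G$, every vector against which a deficit is summed below has norm $O(\sqrt H)$, and the sum is $o(H)$. We write $\epsilon_i$ for the deficit of row $i$ of $\tilde k$, and note that $|\sum_jM_{ij}|\le\epsilon_i$.

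\medskip\noindent\emph{Cells of $A$.} For a time $t$ in cell $i\in A$, let $\tilde\theta_t$ be the excitation at the corresponding time after sorting. Points of cell $i$ contribute equally to $\theta_t$ and $\tilde\theta_t$, so \eqref{eq:regular} gives
$$
\Big|\theta_t-\tilde\theta_t-\sum_jM_{ij}\lambda_j\Big|\le C\tau\sum_j|M_{ij}|\lambda_j .
$$
Set
$$
u_i=\sqrt\eta+d_i+\sum_{j\in A}\tilde k_{ij}d_j,\qquad w_i=\sum_j|M_{ij}|\big(|\lambda_j-x_i|+\sqrt\eta\big).
$$
Since $\tau\le\eta$, the error above is at most $C\sqrt\eta\,w_i$. Using also \eqref{eq:discrete} for $\omega$ and $\omega^\pm$, we get
$$
|\theta_t-\tilde\theta_t|\le C(w_i+\epsilon_i),\qquad|\theta_t-x_i|+|\tilde\theta_t-x_i|\le C(u_i+\epsilon_i).
$$
Now $X_i\le\sup_t\lambda_i(\phi(\theta_t)-\phi(\tilde\theta_t))$, with the supremum over the cell. The function $\phi'$ is bounded and Lipschitz, and $x_i\phi'(x_i)=F'(x_i)$. Hence $|\lambda_i\phi'(z)-F'(x_i)|\le C(u_i+\epsilon_i)$ for $z$ between $\theta_t$ and $\tilde\theta_t$. The mean value theorem gives
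\begin{equation}\label{eq:XA}
X_i\le F'(x_i)\sum_jM_{ij}\lambda_j+C(u_i+\epsilon_i)(w_i+\epsilon_i),\qquad i\in A .
\end{equation}

\medskip\noindent\emph{The error term in \eqref{eq:XA}.} Let $J$ be an initial segment of a gap $G$. In $\sum_{i\in J}\sum_j\tilde k_{ij}d_j$, the indices $j\in G$ contribute at most $\sum_Jd_j$. On each earlier gap $\tilde k_{ij}$ is monotone in $j$. Lemma \ref{lem:gaps}(ii) therefore gives $\sum_Ju_i\le C\sqrt\eta|J|$.

Since $w$ is nonincreasing on $G$, it follows that $\sum_Gu_iw_i\le C\sqrt\eta\sum_Gw_i$. Write $\beta_{ij}=\beta(\lambda_j,x_i)$. We apply \eqref{eq:young} to $|\lambda_j-x_i|$, with $\rho$ a large constant times $\sqrt\eta$, and use Lemma \ref{lem:static}(iii). The error terms in \eqref{eq:XA} then add up to at most
\begin{equation}\label{eq:error}
\sum|M_{ij}|\big(\tfrac12\beta_{ij}+C\eta\big)+o(H).
\end{equation}

\medskip\noindent\emph{The main term in \eqref{eq:XA}.} The numbers $F'(x_i)\lambda_j$ and $F(\lambda_j)-\beta_{ij}$ differ by a bounded quantity that does not depend on $j$. Using the row sums and then the column sums,
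\begin{align}
\sum M_{ij}F'(x_i)\lambda_j&=\sum M_{ij}F(\lambda_j)-\sum M_{ij}\beta_{ij}+o(H)\notag\\
&=\sum_{i\in D}\Big(F(\lambda_i)-\sum_{j<i}k_{i-j}F(\lambda_j)\Big)-\sum M_{ij}\beta_{ij}+o(H)\notag\\
&\le\sum_D\big(F(\lambda_i)-F(y_i)\big)-\sum M_{ij}\beta_{ij}+o(H).\label{eq:mainterm}
\end{align}
The last step is Jensen's inequality, with $F(0)=0$. When we combine \eqref{eq:XD}--\eqref{eq:mainterm}, the terms in $F$ cancel:
\begin{equation}\label{eq:collected}
X\le p|D|-\sum_D\cE_i+\frac{C\sum_D(1+\cE_i)}{|\log\tau|}-\frac12\sum M^+_{ij}\beta_{ij}+\frac32\sum M^-_{ij}\beta_{ij}+C\eta\sum|M_{ij}|+o(H).
\end{equation}

\medskip\noindent\emph{Conclusion.} If $\sigma_i\sigma_j=-1$, then $\beta_{ij}\ge\beta(x_j,x_i)-d_j\ge\kappa-d_j$. The weight $k_{i-j}$ is monotone in $j$, so Lemma \ref{lem:gaps}(ii) gives
$$\sum M^+_{ij}\beta_{ij}\ge(\kappa-C\sqrt\eta)\Pi.$$
Let $\Pi'=\sum_{1\le j<i\le H}k_{i-j}\mathbf 1_{\{\sigma_i\ne\sigma_j\}}$, so that $\sum M^+_{ij}\le\Pi'$. For $j\in A$,
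$$
\sum_iM^-_{ij}\le\pi_j:=\sum_{i>j}k_{i-j}\mathbf 1\{i>H\text{ or }\sigma_i\ne\sigma_j\}.
$$
The sequence $\pi$ is nondecreasing on each gap, and $\sum_A\pi_j\le\Pi'+o(H)$. Also $\beta_{ij}\le C\psi(d_j)$ when $\sigma_i=\sigma_j$. By Lemma \ref{lem:gaps}(ii), the last two sums in \eqref{eq:collected} contribute at most $C\eta\Pi'+o(H)$.

Finally put $\mathsf B(\ell)=\sum_rk_r\min(r,\ell)$, which satisfies
\begin{equation}\label{eq:BB}
B(\tau\ell)\le\tau\mathsf B(\ell)\le B(\tau\ell)+\tau .
\end{equation}
A component $I$ of $D$ contributes at most $2\mathsf B(|I|)$ to $\Pi'-\Pi$. All components but at most two satisfy $\tau|I|\ge\eta^{-1/2}$, and $B(t)/t$ decreases to $0$. Hence
$$\Pi'\le\Pi+2\rho_\eta|D|+o(H),\qquad\rho_\eta=\sqrt\eta\,\big(B(\eta^{-1/2})+1\big),$$
and $\rho_\eta\to0$ as $\eta\to0$. Inserting these bounds in \eqref{eq:collected} and using Lemma \ref{lem:gaps}(i), we get
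$$
X\le p|D|-\Big(1-C\rho_\eta-\frac C{\eta|\log\tau|}\Big)\sum_D\cE_i-(\kappa-C\sqrt\eta)\Pi+o(H).
$$
It remains to take $\eta$ small and then $\tau$ small.
\end{proof}

\subsubsection{Counting skeletons}\label{sec:counting}

Let $\mathcal S_H$ be the set of $\sigma\in\{-1,0,1\}^H$ such that $D=\{\sigma=0\}$ contains $1$ and $H$, $\sigma$ is constant on each gap of $D$, and no interval can be erased. Every skeleton belongs to $\mathcal S_H$. The next lemma, proved in Appendix \ref{app:count}, is the only place where long memory is used.

\begin{lemma}\label{lem:count}
If $\liminf B(T)/\log T>0$, there is $C_2$, depending only on $K$, $\eta$ and $\tau$, such that
$$\sum_{\sigma\in\mathcal S_H}e^{-C_2(|D|+\Pi)}\le e^{o(H)} .$$
\end{lemma}

\subsubsection{Intermediate volumes are excluded}\label{sec:forbidden}

Fix $\eta$ and $\tau$ as in Lemma \ref{lem:sort}. By that lemma and Lemmas \ref{lem:static}(i) and \ref{lem:gaps}(i), there is $\varepsilon>0$, independent of $n$ and $c$, such that on $\mathcal G$
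\begin{equation}\label{eq:Xfinal}
X\le p|D|-3\varepsilon\sum_D(1+\lambda_i)-\varepsilon\Pi+o(H).
\end{equation}
By \eqref{eq:fluid} we can choose $0<\varepsilon_0<\min(\varepsilon,\eta,c_0)$ and $n_0$ such that, for $|c-c_0|\le\varepsilon_0$ and $n\ge n_0$,
\begin{equation}\label{eq:choice}
\Lambda_n(c)\ge n(p-\varepsilon),\qquad\sum_{m\ge0}e^{-2\varepsilon m}\le e^{n\tau\varepsilon},\qquad n\tau\varepsilon\ge C_2+1 .
\end{equation}
Lemma \ref{lem:gaps}(ii) gives a constant $C_3$, independent of $\eta$, such that
\begin{equation}\label{eq:density}
\big|\#\omega^\pm-n\tau|A_\pm|x_\pm\big|\le C_3\sqrt\eta\,n\tau|A_\pm| .
\end{equation}
We claim that for these $c$ and $n$, if $v_n(c)$ is defined, then
\begin{equation}\label{eq:gap}
\min_\pm|v_n(c)/n-x_\pm|\le2C_3\sqrt\eta .
\end{equation}

Suppose not, and write $\Lambda=\Lambda_n(c)$. Since $\Lambda_n$ is differentiable at $c$, the exponential Chebyshev inequality and the bounds $Z_\ell(c\pm h)\le e^{\ell\Lambda_n(c\pm h)}$, for a small $h$, give $\gamma>0$ such that for all $\ell\ge0$
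\begin{equation}\label{eq:chernoff}
\int_{\omega\subset[0,\ell]}W\,\mathbf 1\big\{|\#\omega-\ell v_n(c)|\ge C_3\sqrt\eta\,n\ell\big\}\,\dd\m\le2e^{(\Lambda-\gamma)\ell}.
\end{equation}
By \eqref{eq:density}, both $\omega^+$ and $\omega^-$ satisfy the condition in this indicator.

Fix a skeleton, and let $m_i=n\tau\lambda_i$. By the definition of $X$,
$$
W(\omega)=W(\omega^+)W(\omega^-)\,e^{n\tau X}\prod_{i\in D}\Big(\frac{m_i}{e\tau}\Big)^{m_i}e^{(c_0-c)m_i}.
$$
We insert \eqref{eq:Xfinal} and integrate separately over $\omega^+$, $\omega^-$ and each cell of $D$. As $m!\ge(m/e)^m$, a cell of $D$ contributes at most
$$
e^{n\tau(p-3\varepsilon)}\sum_{m\ge0}\frac{\tau^m}{m!}\Big(\frac m{e\tau}\Big)^me^{-2\varepsilon m}\le e^{\Lambda\tau-n\tau\varepsilon},
$$
by \eqref{eq:choice}. We use \eqref{eq:chernoff} for $\omega^\pm$ and sum over skeletons with Lemma \ref{lem:count}:
$$
Z_T\,\Q_{T,c}(\mathcal G)\le e^{\Lambda T+o(H)}\sum_{\sigma\in\mathcal S_H}e^{-\gamma\tau|A|-n\tau\varepsilon(|D|+\Pi)}\le e^{\Lambda T-\min(\gamma\tau,1)H+o(H)} .
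$$
The left-hand side is $e^{\Lambda T+o(H)}$. This contradiction proves \eqref{eq:gap}.

Take $\eta$ so small that $4C_3\sqrt\eta<x_+-x_-$. The two intervals allowed by \eqref{eq:gap} then lie on opposite sides of $(x_-+x_+)/2$. We have $p(c)\ge p(c_0)-x_\pm(c-c_0)$. By \eqref{eq:fluid}, as $n\to\infty$, the mean of $v_n/n$ is therefore at least $x_+-o(1)$ on $[c_0-\varepsilon_0,c_0]$ and at most $x_-+o(1)$ on $[c_0,c_0+\varepsilon_0]$.

So for large $n$, on $[c_0-\varepsilon_0,c_0+\varepsilon_0]$, the nonincreasing function $v_n/n$ takes values in both allowed intervals and nowhere else. It jumps from one to the other at
$$c_n=\sup\{c:\ v_n(c)>n(x_-+x_+)/2\}.$$
This point does not depend on $\eta$. Letting $\eta\to0$ gives the three limits. \qed

\subsection{Proof of Proposition \ref{prop:inventory}}

The upper bound on the value follows from \eqref{eq:surface}. For the lower bound, fix $S>0$ and an integer $m$, and repeat the following cycle.

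During each of $m$ periods of length $S$, reproduce the optimal intensities for the horizon $S$, computed from the trades of that period alone. Earlier trades only increase $\Phi(\theta)$. The required spreads are thus at least the optimal ones, and each period earns at least $2\log Z_S$ in expectation. Then use the intensity $n\Phi(0)$ on the side that reduces $|\mathcal I|$ and $n\Phi(0)/2$ on the other, until $\mathcal I=0$. This also requires only nonnegative spreads, and the expected loss per unit of time is bounded.

The order flows of successive cycles are independent and identically distributed. After the $m$ periods, the inventory is a sum of $m$ independent centered variables with the same law, so the unwinding lasts $O(\sqrt m)$ on average. The length $\ell\ge mS$ of a cycle and its number $Y$ of trades have all moments. Summing over the cycle that contains $t$ gives $\sup_t\E\mathcal I_t^2\le C\,\E[(1+\ell)Y^2]<\infty$, so the expected penalties are $o(T)$. By the renewal-reward theorem, the long-run payoff rate is at least
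$$\frac{2m\log Z_S-O(\sqrt m)}{mS+O(\sqrt m)}.$$
We let $m\to\infty$ and then $S\to\infty$.

Now evaluate at the fees $c\pm h$ a control that is optimal up to $o(T)$ at $c$. This gives
$$2T\Lambda_n(c)-o(T)\mp h\,\E[N^a_T+N^b_T]\le2T\Lambda_n(c\pm h).$$
Letting $T\to\infty$ and then $h\to0$ identifies the volume. \qed

\appendix

\section{Proof of Lemma \ref{lem:static}}\label{app:static}

Let $\bar\phi(x)=\log x+p/x$ for $x\ge p$, and $\bar\phi(x)=1+\log p$ for $x\le p$. This function is nondecreasing, and $x\bar\phi'(x)=F'(x)$. On $[p,\infty)$ we have $\bar\phi(x)-\phi(x)=(p-f_c(x))/x\ge0$. On $[0,p)$ we have $\phi<\bar\phi$, since $\phi$ is strictly increasing. A direct computation gives
$$
\cE(\lambda,y)=\lambda\big(\bar\phi(y)-\phi(y)\big)+\int_\lambda^y(u-\lambda)\bar\phi'(u)\,\dd u+\Big(p-\lambda+\lambda\log\frac\lambda p\Big)\mathbf 1_{\{\lambda<p\}}.
$$
The three terms are nonnegative, so $\cE\ge0$. Point (i) follows from the definition of $\cE$, because $\phi$ is bounded and $x/2-p\le F(x)\le x$.

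Assume (B). At $x=x_\pm$ the first-order condition reads $x\phi'(x)=1-p/x$. Since $\phi'>0$, we get $x_\pm>p$ and $x_\pm\phi'(x_\pm)=F'(x_\pm)$. The function $\beta(\cdot,x_\pm)$ is convex and Lipschitz. It vanishes to first order at $x_\pm$, where its second derivative is $p/x_\pm^2>0$. This proves (iii).

If $\cE(\lambda,y)=0$, the third term forces $\lambda\ge p$. The first then forces $y\in\{x_-,x_+\}$, and the second forces $\lambda=y$. Near $(x_\pm,x_\pm)$, the first term is at least $\kappa(y-x_\pm)^2$ and the second is at least $\kappa(\lambda-y)^2$, for some $\kappa>0$. This gives (ii) near these two points. Elsewhere (ii) follows from continuity on compact sets and from (i) at infinity. \qed

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

We adapt the counting of \cite{fs}. Here constants may depend on $K$, $\eta$ and $\tau$. Set $\ell_0=1$ and $\ell_{q+1}=12\lceil\ell_q^{3/2}/\eta\rceil$. Then $\log(2\ell_q)$ is of order $(3/2)^q$, and $\sum_q\ell_q/\ell_{q+1}<\infty$. By \eqref{eq:BB} and the assumption on $B$,
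\begin{equation}\label{eq:memory}
(3/2)^q\le C\,\mathsf B(\ell_q).
\end{equation}

\paragraph{Walls.} Fix $\sigma\in\mathcal S_H$. Let $P_q$ be the largest size of a subset of $D$ whose points are at least $\ell_q$ apart, so that $P_0=|D|$. Take a subset $Y$ realizing $P_{q+1}$. A \emph{companion} of $z\in Y$ is a point $z'\in D$ with $\ell_q\le|z'-z|\le\ell_{q+1}/3$. If we add to $Y$ one companion for each point that has one, all distances remain at least $\ell_q$.

At most two points of $Y$ are at distance less than $\ell_q$ from $\{1,H\}$. Call any other point of $Y$ without a companion a \emph{wall}, and let $O_q$ be the number of walls. Then
\begin{equation}\label{eq:packing}
2P_{q+1}\le P_q+O_q+2 .
\end{equation}
A wall $z$ is at distance more than $\ell_{q+1}/3$ from $1$ and $H$, because these belong to $D$. The smallest interval containing $D\cap(z-\ell_q,z+\ell_q)$ has fewer than $2\ell_q$ cells. On each side of it, the next $\ell_{q+1}/4\ge(2\ell_q)^{3/2}/\eta$ cells are outside $D$. Since the interval cannot be erased, these two stretches have opposite signs.

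\paragraph{The cost of walls.} Let $\nu(r)$ be the number of $i\in\mathbb Z$ such that exactly one of $i$ and $i+r$ is in $A_+$. Then
\begin{equation}\label{eq:nu}
\sum_rk_r\nu(r)\le\Pi+2|D|+2\mathsf B(H)=\Pi+2|D|+o(H).
\end{equation}
If $r\le\ell_{q+1}/4$, each residue class modulo $r$ meets both stretches of each wall. Different walls occupy disjoint regions, so $\nu(r)\ge rO_q$. With $\nu^*(r)=\max_{r'\le r}\nu(r')$ and $\bar O_q=\max_{q'\ge q}O_{q'}$, we get
$$\bar O_q\min(r,\ell_{q+1})\le4\nu^*(r).$$
Note that $\bar O_q=0$ for large $q$. Separating the indices with $\ell_{q+1}\le r$ from the others, for which the sum telescopes, we obtain
\begin{equation}\label{eq:scales}
\sum_q(\bar O_q-\bar O_{q+1})\min(r,\ell_q)\le4\nu^*(r)\Big(\sum_q\frac{\ell_q}{\ell_{q+1}}+1\Big).
\end{equation}
The triangle inequality for symmetric differences gives $\nu(r')\le\nu(r)+\nu(|r-r'|)$. Summing over $1\le r\le R$, for $r'\le R$, we find
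$$\sum_{r\le R}\nu^*(r)\le R\,\nu^*(R)\le3\sum_{r\le R}\nu(r).$$
As $k$ decreases to zero, this implies $\sum_rk_r\nu^*(r)\le3\sum_rk_r\nu(r)$. Summation by parts, \eqref{eq:memory}, \eqref{eq:scales} and \eqref{eq:nu} now give
\begin{equation}\label{eq:walls}
\sum_q(3/2)^qO_q\le C\sum_q(\bar O_q-\bar O_{q+1})\mathsf B(\ell_q)\le C\sum_rk_r\nu^*(r)\le C(\Pi+|D|)+o(H).
\end{equation}

\paragraph{Entropy.} Let $Q$ be the largest $q$ with $\ell_q\le H$, and put $\Sigma=\sum_{q\le Q}(3/2)^qP_q$. By \eqref{eq:packing},
$$\Sigma\le|D|+\tfrac34\Sigma+\tfrac34\sum_{q<Q}(3/2)^q(O_q+2).$$
Since $(3/2)^Q=O(\log H)$, estimate \eqref{eq:walls} yields $\Sigma\le C(\Pi+|D|)+o(H)$.

Let $g_1,g_2,\dots$ be the spacings between consecutive points of $D$, and $\mathcal L=\sum_l\log(2g_l)$. At most $P_q$ spacings are at least $\ell_q$. Hence, uniformly in $\sigma$,
$$\mathcal L\le\sum_{q\le Q}P_q\log(2\ell_{q+1})\le C(\Pi+|D|)+o(H).$$
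An element of $\mathcal S_H$ is determined by its spacings and one sign for each spacing. Therefore
$$
\sum_{\sigma\in\mathcal S_H}e^{-3\mathcal L}\le\sum_{m\ge1}\Big(2\sum_{g\ge1}(2g)^{-3}\Big)^m<1,
$$
and the lemma follows with $C_2=3C$. \qed

\end{document}
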